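\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\Topt}{\overline{T}^{*}}
\allowdisplaybreaks

\begin{document}
\title{The Delay--Subpacketization Tradeoff of Stochastic Shared-Cache Networks with Many Users and Uncoded Placement}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a broadcast network in which $K$ users are randomly associated with $\Lambda$ caches, whose sizes are optimized under a total budget of $t$ libraries. The library has $N\ge K$ files, each split into $S$ subpackets, and demands are worst-case. We determine how the optimal average delay under uncoded placement depends on $S$ when users are numerous, meaning that $KS$ is exponential in $t\ln(e\Lambda/t)$; $K\ge3^\Lambda$ always suffices. Let $\ell=\ln(N\Lambda/K)$ and let $H_S$ be the $S$th harmonic number. For small caches, and under growth conditions relating $\ell$, $t$ and $\Lambda$, the optimal delay is
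$$(1+o(1))\frac Kt\Big(1+\frac{H_S}{S}\,\ell\Big)$$
for every $S\ge1$. When caches hold a fixed fraction of the library on average, have comparable intensities, and $N/K$ is at most quasi-polynomial in $\Lambda$, the same expression is correct up to a constant factor. In that case we also find the exact leading constant and the optimal storage allocation for $S=1$. In these regimes, if $N/K$ is polynomial in $\Lambda$, order-optimal delay needs exactly $\Theta(\log\Lambda\log\log\Lambda)$ subpackets, whereas the existing scheme with optimized cache sizes uses at least $\binom\Lambda t$. The scheme transmits only XORs of whole subpackets, and the converse allows arbitrary delivery.
\end{abstract}

\section{Introduction}
Coded caching~\cite{man} turns the memory spread across a network into multicasting opportunities, and it divides the delivery time by a factor proportional to the cumulative cache size. The original scheme is optimal under uncoded placement~\cite{wan,yma}, but it splits each file into exponentially many subpackets.

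A large literature addresses this bottleneck. It includes finite-length analyses of decentralized caching~\cite{finite}, placement delivery arrays~\cite{pda}, constructions from Ruzsa--Szemer\'edi graphs~\cite{rs}, and converse bounds for placements that treat all files identically~\cite{cheng}. These works do not determine the least delay attainable with a given number of subpackets over all uncoded placements and all deliveries.

\subsection{Subpacketization in networks with shared caches}
In a shared-cache network, each cache serves many users. The optimal delay under uncoded, association-oblivious placement was found in~\cite{pue}, and random association was analyzed in~\cite{stoch}. The work in~\cite{itw} adapted the cache sizes to known loads, and~\cite{topo} proved that design optimal among regular placements. Placement delivery arrays were carried over to shared caches in~\cite{peter}.

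Our starting point is the work of Malik, Serbetci and Elia~\cite{source}, which sizes the caches according to the load statistics. They divide the expected loads by their greatest common divisor $\alpha$ and deliver in rounds, which reduces the subpacketization of~\cite{itw} by a factor $\alpha^t$. At least $\binom\Lambda t$ subpackets remain. They observe that delay can be traded for further reductions, and leave this tradeoff open~\cite[Remark 1]{source}.

In this work we determine the tradeoff, over all uncoded schemes, for networks with many users. The scheme places different files differently and codes across the rounds. The many files requested at one cache then supply the variety that is usually obtained by splitting a single file.

For \emph{random} demands, related ideas are known: see~\cite{saberali} for caching without file splitting, and~\cite{ji} for coding across multiple requests. The difficulty here is that demands are worst-case, so the users of a cache may request exactly the files whose placement is least favorable. We compute the cost of this choice and prove that no uncoded placement avoids it.

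\subsection{Notations}
We write $[z]=\{1,\dots,z\}$, $z_+=\max\{z,0\}$ and $H_S=\sum_{j=1}^S1/j$. Asymptotic statements refer to sequences of networks with $\Lambda\to\infty$, along which all other parameters, including $S$, may vary. In the proofs, $\epsilon$ is a small fixed constant. Terms $o(\cdot)$ may depend on it, and it is sent to zero last.

\section{Network Setting}
A base station (BS) holds $N\ge K$ independent, uniformly distributed files of unit size, and serves $K$ users over an error-free broadcast link. Each user independently joins cache $\lambda\in[\Lambda]$ with probability $p_\lambda$, where $p_1\ge\dots\ge p_\Lambda$, and has free access to that cache. The population vector is $\mathbf V=[v_1,\dots,v_\Lambda]$.

Every file is split into $S$ equal subpackets, and each cache stores a set of subpackets. The \emph{type} of a subpacket is the set of caches that store it. Cache $\lambda$ stores a fraction $\gamma_\lambda$ of the $NS$ subpackets, subject to
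\begin{equation}
\sum_{\lambda}\gamma_\lambda\le t,\qquad t\le\Lambda .
\end{equation}
Storage allocation and placement may depend on $\mathbf p$, but not on the association or the demands.

Each user then requests a file. The association and the demands become known to all, and the BS broadcasts a message from which every user recovers its file without error. The delivery code is unrestricted. In particular, it may be nonlinear and may split subpackets further.

\subsection{Problem Definition}
Let $T(\mathbf V)$ be the broadcast length, in files, for the worst demands given $\mathbf V$. Let $\Topt(t,S)$ be the minimum of $\E[T(\mathbf V)]$ over all allocations, placements and deliveries. Define
\begin{equation}
\ell=\ln\frac{N\Lambda}{K}\ \ge\ln\Lambda,\qquad \Psi=1+\frac{H_S}{S}\,\ell ,
\end{equation}
and let $\Gamma$ be the number of subsets of $[\Lambda]$ with at most $3t$ elements. We work under two conditions:
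\begin{align}
&K\ge\Lambda^2,\qquad \ell^2=o(t),\qquad \ln(\Lambda/t)=o(\ell),\tag{C1}\\
&KS\ge\Lambda^3\,\Gamma .\tag{C2}
\end{align}
Condition (C2) is the many-user assumption. Since $\Gamma\le\min\{2^\Lambda,(e\Lambda/t)^{3t}\}$, it holds for every $S$ when $K\ge3^\Lambda$ and $\Lambda$ is large. It is used only for achievability.

\section{Main Results}
Our first result gives the optimal delay of small caches to first order, for every subpacketization.

\begin{theorem}\label{th:main}
Assume (C1), (C2) and $tp_1\min\{S,\ell\}\to0$. Then
\begin{equation}\label{eq:main}
\Topt(t,S)=(1+o(1))\,\frac Kt\Big(1+\frac{H_S}{S}\ln\frac{N\Lambda}{K}\Big).
\end{equation}
\end{theorem}

For example, if $N/K$ is polynomial in $\Lambda$, $p_1=O(1/\Lambda)$, $t=\Lambda/\ln^2\Lambda$ and $K\ge3^\Lambda$, then \eqref{eq:main} holds for all $S$.

The harmonic number has a simple explanation. The users of a typical cache can select their files from the worst $e^{-\ell}$ fraction of the library. Under random placement, small caches of total size $x$ all miss $j$ given subpackets with probability about $e^{-jx}$. The users can therefore arrange for this to happen until $x=\ell/j$, and summing over $j\le S$ gives $\ell H_S$.

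The next two results concern caches that hold a constant fraction of the library. We call the network \emph{balanced} if $t=\gamma\Lambda$ and $c/\Lambda\le p_\lambda\le C/\Lambda$ for all $\lambda$, with constants $\gamma\in(0,1)$ and $c,C>0$.

\begin{theorem}\label{th:order}
In a balanced network satisfying (C1), (C2) and $\ell\le(\ln\Lambda)^{O(1)}$,
\begin{equation}
\Topt(t,S)=\Theta\Big(\frac Kt\Big(1+\frac{H_S}{S}\ln\frac{N\Lambda}{K}\Big)\Big),
\end{equation}
with constants that do not depend on $S$.
\end{theorem}

\begin{theorem}\label{th:one}
In a balanced network satisfying (C1) and (C2) with $S=1$, let $\theta^*$ solve $\sum_\lambda(1-e^{-\theta^*p_\lambda})=t$. Then
\begin{equation}
\Topt(t,1)=(1+o(1))\,\frac{K}{\theta^*}\ln\frac{N\Lambda}{K}.
\end{equation}
Moreover, every scheme attaining this delay satisfies $\sum_\lambda|\gamma_\lambda-(1-e^{-\theta^*p_\lambda})|=o(\Lambda)$.
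\end{theorem}

\begin{proof}[Proof of Theorems~\ref{th:main}--\ref{th:one}]
Achievability is proved in Section~\ref{sec:scheme}, and the converses in Section~\ref{sec:converse}.
\end{proof}

\begin{corollary}\label{co}
Under the hypotheses of Theorem~\ref{th:main} or Theorem~\ref{th:order}, $\Topt(t,S)=O(K/t)$ if and only if $S=\Omega(\ell\ln\ell)$. Under those of Theorem~\ref{th:main}, $\Topt(t,S)=(1+o(1))K/t$ if and only if $S/(\ell\ln\ell)\to\infty$.
\end{corollary}
\begin{proof}
The ratio $H_S/S$ is decreasing and is $\Theta(\ln(2S)/S)$.
\end{proof}

\begin{remark}
The converse of Theorem~\ref{th:main} applies to the scheme of~\cite{source}. In the example after that theorem, $\lceil\ln^2\Lambda\rceil$ subpackets therefore give asymptotically no more delay than that scheme, which uses at least $\binom\Lambda t$.

Such a reduction is impossible if all files are placed identically, as in a placement delivery array. In that case some subpacket index is stored in at most $t$ caches, and all users of the other caches lack it in every file. Distinct demands then force an average delay of at least $(1-tp_1)K/S$. Delay $O(K/t)$ thus needs $S=\Omega(t)$ when $tp_1\to0$.
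\end{remark}

The proofs use two estimates on $\Psi$. With $J=\min\{S,\lfloor\ell\rfloor\}$, uniformly in $S$,
\begin{equation}\label{eq:psi}
\min\{1,\ell/S\}=o(\Psi),\qquad \ell(H_S-H_J)/S=o(\Psi).
\end{equation}
For the first, $\Psi\ge\sqrt\ell$ if $S\le\sqrt\ell$, and $\Psi\ge(\ell/2S)\ln\ell$ otherwise. For the second, assume $S>\ell$ and put $w=S/J$. The left side is at most $2(\ln w)/w$, while $\Psi\ge1+(\ln\ell)/w$. Their ratio is at most $2\ln w/(w+\ln\ell)$, which tends to zero uniformly in $w\ge1$.

\section{Placement and Delivery}\label{sec:scheme}
All three upper bounds follow from one statement.

\begin{prop}\label{pr}
Assume (C1) and (C2), and fix constants $\delta,G>0$. Let $\theta>0$ and $\pi_\lambda\ge\max\{p_\lambda,\delta/\Lambda\}$ be such that $g_\lambda=\theta\pi_\lambda\le G$ and $\sum_\lambda(1-e^{-g_\lambda})\le(1-\delta)t$. Then, with $g_{\max}=\max_\lambda g_\lambda$,
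$$\Topt(t,S)\le(1+o(1))\frac K\theta\,(\Psi+g_{\max}),$$
and every transmission is an XOR of whole subpackets.
\end{prop}

The three theorems use the following choices.
\begin{itemize}
\item For Theorem~\ref{th:main}, take $\pi_\lambda=p_\lambda+\delta/\Lambda$ and $\theta=(1-\delta)t/(1+\delta)$. Then $g_{\max}\to0$, and we let $\delta\to0$.
\item For Theorem~\ref{th:order}, take $\pi_\lambda=p_\lambda$ and $\theta=t/2$.
\item For Theorem~\ref{th:one}, take $\pi_\lambda=p_\lambda$ and $\theta=(1-\epsilon)\theta^*$. The numbers $\theta^*p_\lambda$ lie in a fixed compact subinterval of $(0,\infty)$, so the required slack in the budget exists. Here $\Psi+g_{\max}=(1+o(1))\ell$.
\end{itemize}

We now prove the proposition. Fix $\epsilon<\min\{\delta,1/2\}$. Since $\max_\lambda\pi_\lambda\ge1/\Lambda$, we have $\theta\le G\Lambda$, so any delay of order $o(K/\Lambda)$ is negligible.

Put $L_\lambda=(1+\epsilon)K\pi_\lambda\ge\epsilon K/\Lambda$. By the Chernoff bound and $K\ge\Lambda^2$, all caches satisfy $v_\lambda\le L_\lambda$ except with probability $\Lambda e^{-\epsilon^3\Lambda/3}$. In the exceptional case the BS sends all requested files uncoded, which adds $o(K/\Lambda)$ to the average delay. From now on assume $v_\lambda\le L_\lambda$.

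\subsection{Content Placement}
Store each subpacket in each cache $\lambda$ independently with probability $1-e^{-g_\lambda}$, as in decentralized caching~\cite{decent}. We then fix one realization that is good for all demands. The argument parallels the probabilistic construction of extractors and samplers~\cite{zuck}, with the subpacket index in the role of the seed.

A \emph{$\lambda$-family} is a nonempty family $\cD$ of subsets of $[\Lambda]\setminus\{\lambda\}$, each of size at most $2t$. Its \emph{rarity} is the number $x\ge0$ such that $\Pr(B\in\cD)=e^{-x}$, where $B$ contains each $\nu\ne\lambda$ independently with probability $1-e^{-g_\nu}$. A subpacket has its type in $\cD$ with probability at most $e^{-x}$.

Choose an integer $x_0\ge4/\epsilon$ with $(x_0+1+1/\epsilon)e^{-\epsilon x_0}\le\epsilon$. One further lower bound on $x_0$, depending only on $\epsilon$ and $G$, is imposed below. Set
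\begin{gather*}
Y=\lceil3\ell\rceil,\qquad \ell'=\frac{(1+\epsilon)^2}{1-\epsilon}\,\ell,\\
\zeta=2\epsilon^{-2}e^{-\epsilon\ell},\qquad \Delta=2NSe^{-3\ell}+2\Gamma/\epsilon,
\end{gather*}
and define the nonincreasing function
$$
\rho(x)=\zeta+\begin{cases}
\min\{1,\ell'/(\epsilon S)\}+e^{-\epsilon x_0},&x\le x_0,\\
\min\{1,\lfloor\ell'/x\rfloor/S\}+e^{-\epsilon x},&x>x_0.
\end{cases}
$$
Counting lattice points in two ways gives
$$\sum_{y\ge1}\min\{S,\lfloor\ell'/y\rfloor\}=\sum_{j\le S}\lfloor\ell'/j\rfloor\le\ell'H_S.$$
Together with $Y\zeta\to0$, the choice of $x_0$ and \eqref{eq:psi}, this yields
\begin{equation}\label{eq:rhosum}
\sum_{y=0}^{Y-1}\rho(y)\le\frac{\ell'H_S}{S}+\epsilon+o(\Psi).
\end{equation}

\begin{lemma}\label{le:place}
For large $\Lambda$ there is a placement within the budget such that:
\begin{enumerate}
\item at most $4NSe^{-t/3}$ subpackets have a type of size greater than $2t$;
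\item for every $\lambda$ and every $\lambda$-family $\cD$ of rarity $x$, any set of at most $L_\lambda$ files contains at most
\begin{equation}\label{eq:demand}
L_\lambda S\big[(1+\epsilon)e^{-x}+\rho(x)\mathbf 1\{x\le Y\}\big]+\Delta
\end{equation}
subpackets with type in $\cD$.
\end{enumerate}
\end{lemma}
\begin{proof}
The budget holds with probability tending to one, by Chebyshev's inequality. A random type $B$ has $\E\,2^{|B|}\le e^t$, so $\Pr(|B|>2t)\le(e/4)^t\le e^{-t/3}$. Hence the first property holds with probability at least $3/4$.

Fix $\lambda$ and $\cD$, and let $s_n$ count the subpackets of file $n$ with type in $\cD$. The $s_n$ are i.i.d., and
\begin{equation}\label{eq:mgf}
\E e^{as_n}\le\exp\big(Se^{-x}(e^a-1)\big),\qquad a\ge0 .
\end{equation}
If $x>Y$, take $a=\epsilon$. Markov's inequality shows that $\sum_ns_n\le\Delta$ except with probability $e^{-2\Gamma}$.

If $x\le Y$, take $a=\epsilon$ when $x\le x_0$, and $a=(1-\epsilon)x\ge\epsilon$ otherwise. Put
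$$u=\big\lfloor\big((1+\epsilon)\ell+Se^{-x}(e^a-1)\big)/a\big\rfloor .$$
The variable $(s_n-u)_+$ vanishes unless $s_n\ge u+1$. By \eqref{eq:mgf},
$$\E\big[e^{\epsilon(s_n-u)_+}-1\big]\le e^\epsilon\,\E e^{a(s_n-u-1)}\le2e^{-(1+\epsilon)\ell}.$$
Recall that $Ne^{-\ell}=K/\Lambda\le L_\lambda/\epsilon$. Markov's inequality, applied to $\exp(\epsilon\sum_n(s_n-u)_+)$, gives
$$\sum_n(s_n-u)_+\le\zeta L_\lambda+2\Gamma/\epsilon$$
except with probability $e^{-2\Gamma}$. Any set of at most $L_\lambda$ files then contains at most $L_\lambda\min\{S,u\}+\zeta L_\lambda+\Delta$ subpackets with type in $\cD$.

It remains to bound $u$. For $x\le x_0$ we have $u\le\ell'/\epsilon+(1+\epsilon)Se^{-x}$. For $x>x_0$ we use
$$\lfloor A+A'\rfloor\le\lfloor(1+\epsilon)A\rfloor+(1+1/\epsilon)A',\qquad A,A'\ge0,$$
which follows by considering whether $A'\le\epsilon A$. Since $x_0\ge4/\epsilon$, it gives $u\le\lfloor\ell'/x\rfloor+Se^{-\epsilon x}$. Both cases imply \eqref{eq:demand}.

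There are at most $\Lambda2^\Gamma$ pairs $(\lambda,\cD)$, and $\Lambda2^\Gamma e^{-2\Gamma}\to0$ because $\Gamma\ge\Lambda$.
\end{proof}

\subsection{Content Delivery}
\textbf{Bundles.} The BS first sends, uncoded, every subpacket whose type has size greater than $2t$. Let $b=\lceil\log_2\Lambda\rceil$. For each cache, it then groups the remaining requested and missing subpackets into \emph{bundles} of $b$ subpackets of equal type. The fewer than $b$ leftovers of each type are sent uncoded.

A bundle is a vector over $\mathbb F_{2^b}$, with one symbol per bit position. Multiplying it by a field element only XORs its subpackets together. Fix distinct elements $z_1,\dots,z_\Lambda\in\mathbb F_{2^b}$.

\textbf{Slots.} A \emph{slot} is a set $Q\subseteq[\Lambda]$ together with an integer length $r\ge1$. It carries at most one bundle for each $\lambda\in Q$. A bundle of type $B$ intended for $\lambda$ \emph{fits} the slot if $|Q\setminus(B\cup\{\lambda\})|<r$. Given fitting bundles $w_\lambda$ of types $B_\lambda$, the BS sends the $r$ coefficients of
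\begin{equation}\label{eq:poly}
P(z)=\sum_\lambda w_\lambda\prod_{\nu\in Q\setminus(B_\lambda\cup\{\lambda\})}(z-z_\nu).
\end{equation}
The users of cache $\nu\in Q$ evaluate $P(z_\nu)$. Each term with $\lambda\ne\nu$ either vanishes or is stored in their cache, and $w_\nu$ has a nonzero coefficient. Hence they recover $w_\nu$. This code is the dual of the local coloring code of~\cite{local}.

\textbf{Example:} Let $Q=\{1,2,3\}$, $r=2$, $B_1=\{2\}$, $B_2=\{3\}$ and $B_3=\{1\}$. Then
$$P(z)=w_1(z-z_3)+w_2(z-z_1)+w_3(z-z_2).$$
At $z_1$ the second term vanishes and cache 1 knows the third, so it obtains $w_1$. The other two caches are symmetric.

The next lemma shows that even a very rare family fits most random slots, provided these are sparse enough. Its proof uses Talagrand's induction method~\cite{tal}.

\begin{lemma}\label{le:iso}
There is $\sigma_0=\sigma_0(\epsilon,G)\in(0,1/G]$ for which the following holds whenever $0<\sigma\le\sigma_0$. Let $B$ and $Q$ be random subsets of a finite set that contain each element $\nu$ independently, with probabilities $1-e^{-g_\nu}$ and $\sigma g_\nu$ respectively, where $0<g_\nu\le G$. For a nonempty family $\cD$, put $f(Q)=\min_{D\in\cD}|Q\setminus D|$. Then
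$$\E e^{\epsilon f(Q)}\le\Pr(B\in\cD)^{-\xi},\qquad \xi=(1+\epsilon)(e^\epsilon-1)\sigma .$$
\end{lemma}
\begin{proof}
Closing $\cD$ under taking subsets preserves $f$ and does not decrease $\Pr(B\in\cD)$, so assume $\cD$ is closed. We induct on the size of the ground set, the empty case being trivial.

Fix an element $\nu$ and write $g=g_\nu$. Let $\cD_0$ consist of the members of $\cD$ that avoid $\nu$, and let $\cD_1=\{D\setminus\{\nu\}:\nu\in D\in\cD\}\subseteq\cD_0$. Write their probabilities, on the remaining elements, as $a_0$ and $a_0e^{-w}$ with $w\in[0,\infty]$. Then $\Pr(B\in\cD)=a_0e^{-\chi(w)}$, where
$$\chi(w)=g-\ln\big(1+(e^g-1)e^{-w}\big).$$
Let $f_0,f_1$ be the functions associated with $\cD_0,\cD_1$. We have $f\le f_0$ if $\nu\notin Q$, and $f\le\min\{1+f_0,f_1\}$ if $\nu\in Q$. By induction,
$$\E e^{\epsilon f}\le a_0^{-\xi}\big[1+\sigma g(\min\{e^\epsilon,e^{\xi w}\}-1)\big].$$
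It therefore suffices to show
$$\sigma g(\min\{e^\epsilon,e^{\xi w}\}-1)\le\xi\chi(w).$$
Both sides vanish at $w=0$, and the right side is concave and increasing. The left side is convex up to $w=\epsilon/\xi$ and constant afterwards. So only $w=\epsilon/\xi$ must be checked, where the inequality reads $\chi(\epsilon/\xi)\ge g/(1+\epsilon)$. Since $\chi(w)\ge g(1-e^{G-w})$, this holds for all sufficiently small $\sigma$, uniformly in $g\le G$.
\end{proof}

Put
$$r_0=\Big\lceil\frac{\ln(1/\epsilon)}{\epsilon^2}\Big\rceil,\quad \kappa=\frac{(1-\epsilon)\epsilon}{(1+\epsilon)(e^\epsilon-1)},\quad \sigma_y=\frac{\kappa r_0}{y}.$$
Note that $\kappa=1-O(\epsilon)$. The last condition on $x_0$ is $\sigma_{x_0}\le\sigma_0$. For $y\ge x_0$, $\sigma=\sigma_y$ and a family of rarity $x\le y$, Lemma~\ref{le:iso} and Markov's inequality give
\begin{equation}\label{eq:fit}
\Pr(f(Q)\ge r_0)\le e^{(1-\epsilon)\epsilon r_0-\epsilon r_0}\le\epsilon .
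\end{equation}

\textbf{The schedule.} A \emph{class} has a length $r$, a weight $n$ and inclusion probabilities $q_\lambda$. For each $Q\subseteq[\Lambda]$, it contains $\lceil n\prod_{\lambda\in Q}q_\lambda\prod_{\lambda\notin Q}(1-q_\lambda)\rceil$ slots of length $r$ on $Q$. Let $W=(1+\epsilon)KS/(b\theta)$, so that $Wg_\lambda=L_\lambda S/b$. We use the following classes.
\begin{itemize}
\item The \emph{bulk class} has $r=1$, $q_\lambda=1-e^{-g_\lambda}$ and $n=(1+\epsilon)(1+g_{\max})W$.
\item For each integer $y$ with $x_0<y\le Y$, \emph{class $y$} has $r=r_0$, $q_\lambda=\sigma_yg_\lambda$ and $n=c_yW/((1-\epsilon)\sigma_y)$. Here $c_y=\rho(y-1)-\rho(y)$ for $y<Y$, and $c_Y=\rho(Y-1)$.
\end{itemize}
Telescoping gives
\begin{equation}\label{eq:cy}
\sum_{y\ge x}c_y\ge\rho(x)\ \ (x\le Y),\qquad \sum_yy\,c_y=\sum_{y=0}^{Y-1}\rho(y).
\end{equation}

Fix a cache $\lambda$ and a $\lambda$-family $\cD$ of rarity $x$. We count the slots that contain $\lambda$ and are fitted by some type in $\cD$. The bulk class contains at least $(1+\epsilon)Wg_\lambda e^{-x}$ of them, because $1-e^{-g}\ge g/(1+g)$. By \eqref{eq:fit}, each class $y\ge x$ contains at least $c_yWg_\lambda$.

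By \eqref{eq:demand} and \eqref{eq:cy}, the number of bundles for $\lambda$ with type in $\cD$ exceeds the number of these slots by at most $\Delta/b$. The deficiency form of Hall's theorem now assigns all but $\Delta/b$ of the bundles for $\lambda$ to distinct fitting slots.

The caches do not compete, since a slot has a separate place for each member. The BS sends \eqref{eq:poly} for every slot in use, and sends the unassigned bundles uncoded. All demands are then satisfied.

\textbf{Delay.} A slot in use has $|Q|\le2t+r_0\le3t$, so a class uses at most $n+\Gamma$ slots. There are at most $Y+1\le\Lambda$ classes. The rounding terms and all the uncoded transmissions together take time
$$O\Big(\frac{\Lambda b\Gamma}{S}\Big)+4Ne^{-t/3}+2\Lambda Ne^{-3\ell}=o(K/\Lambda),$$
by (C2), $N=e^\ell K/\Lambda$ and $\ln\Lambda\le\ell=o(t)$. The remaining time is at most
$$\frac{bW}{S}\Big[(1+\epsilon)(1+g_{\max})+\frac{\sum_yy\,c_y}{(1-\epsilon)\kappa}\Big].$$
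By \eqref{eq:rhosum} and \eqref{eq:cy}, this is at most $(1+O(\epsilon)+o(1))(K/\theta)(\Psi+g_{\max})$. Proposition~\ref{pr} follows.

\section{Converse}\label{sec:converse}
Fix any allocation and uncoded placement. Given an ordered list of distinct caches $\lambda_1,\dots,\lambda_k$, say that a subpacket \emph{survives step $i$} if none of $\lambda_1,\dots,\lambda_i$ stores it. We use the acyclic index coding bound, as in~\cite{wan,yma,pue}, in the following form.

\begin{lemma}\label{le:acyc}
Suppose each listed cache has at least $L$ users. Suppose also that, for each $i$, at least $Lk$ files have $u_i$ or more subpackets surviving step $i$. Then $T(\mathbf V)\ge(L/S)\sum_iu_i$.
\end{lemma}
\begin{proof}
For each $i$, let $L$ users of $\lambda_i$ request such files. Choosing greedily, all $Lk$ files can be made distinct. Mark the subpackets of these files that survive the corresponding step, and give a decoder all unmarked subpackets of the library.

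Cache $\lambda_i$ stores no subpacket marked at step $i$ or later. The decoder can thus simulate the users of $\lambda_1,\lambda_2,\dots$ in turn, and it recovers all marked subpackets from the broadcast.
\end{proof}

Below, the listed caches always have $p_\lambda=\Omega(1/\Lambda)$. Since $K\ge\Lambda^2$, all caches above such a fixed threshold have $v_\lambda\ge(1-\epsilon)Kp_\lambda$ with probability $1-o(1)$. It suffices to bound $T(\mathbf V)$ on this event.

\subsection{Proof of the Converse of Theorem~\ref{th:main}}
The aim is a single ordering of the caches that is bad at all scales $j$ simultaneously.

\textbf{A homogeneous set of caches.} The caches with $\gamma_\lambda\le(1+\epsilon)tp_\lambda$ have total probability at least $\epsilon/(1+\epsilon)\ge\epsilon/2$. After discarding those with $p_\lambda<\epsilon/(4\Lambda)$, probability at least $\epsilon/4$ remains.

Since $\Lambda p_1\le\Lambda/t$ for large $\Lambda$, (C1) shows that their intensities lie in $o(\ell)$ intervals of the form $[p,(1+\epsilon)p]$. One of these intervals gives a set $\cC$ of $m$ caches with $mp\ge1/\ell$. Each cache in $\cC$ has size at most $\gamma_0=(1+\epsilon)^2tp$ and at least $L=\lfloor(1-\epsilon)Kp\rfloor$ users.

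Let $J=\min\{S,\lfloor\ell\rfloor\}$ and $\hat\gamma=(1+\epsilon)\gamma_0/(1-\epsilon)^2$. By hypothesis $J\hat\gamma\to0$. Define
$$k_0=\Big\lceil\frac{\ln(1/\epsilon)}{\hat\gamma}\Big\rceil,\qquad k_j=\Big\lfloor\frac{(1-2\epsilon)\ell}{j\hat\gamma}\Big\rfloor\ \ (j\ge1),$$
and let $k=k_1$, which exceeds $k_0$ for large $\Lambda$. By (C1),
\begin{equation}\label{eq:few}
\frac km=O\Big(\frac{\ell^2}{t}\Big)\to0,\qquad \frac{Lk}{N}=O\Big(\frac{K\ell}{Nt}\Big)\le e^{-(1-o(1))\ell}.
\end{equation}

\textbf{Tracked files.} The \emph{replication} of a subpacket is the fraction of $\cC$ that stores it. Its average over the library is at most $\gamma_0$. Hence the set $\mathcal N$ of files with average replication at most $(1+\epsilon)\gamma_0$ has $|\mathcal N|\ge\epsilon N/2$. For such a file, define its \emph{$j$-core} to be its $j$ least replicated subpackets. At most a fraction $j(1+\epsilon)\gamma_0$ of $\cC$ stores any part of the $j$-core.

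Let $\mathcal J$ be the set of positive integers of the form $\lfloor J(1+\epsilon)^{-a}\rfloor$, $a=0,1,\dots$. Then $\sum_{j\in\mathcal J}j\le2J/\epsilon$. For $j\in[J]$, let $j^+$ be the least element of $\mathcal J$ that is at least $j$, so that $j^+\le(1+\epsilon)j$. For $j\in\mathcal J$, let $\mathcal N_j(i)$ be the set of files in $\mathcal N$ whose entire $j$-core survives step $i$.

\textbf{The ordering.} We draw $\lambda_1,\dots,\lambda_k$ successively. At step $i$, let $\phi_j(\lambda)$ be the fraction of $\mathcal N_j(i-1)$ that would be removed by choosing $\lambda$. Its average over $\cC$ is at most $j(1+\epsilon)\gamma_0$. Call $\lambda\in\cC$ \emph{admissible} if it is unused and $\phi_j(\lambda)\le\epsilon$ for all $j\in\mathcal J$.

By Markov's inequality, the inadmissible fraction of $\cC$ is at most $k/m+2J\hat\gamma/\epsilon^2$, which is below $\epsilon$ for large $\Lambda$. Draw $\lambda_i$ uniformly from the admissible caches. No set $\mathcal N_j(i)$ ever becomes empty. Let $u_i$ be the $(Lk)$th largest number of subpackets of a file that survive step $i$.

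\textbf{Early steps.} A subpacket of replication $\beta$ is stored by $\lambda_i$ with conditional probability at most $\beta/(1-\epsilon)$. It therefore survives step $i$ with probability at least $(1-\beta/(1-\epsilon))_+^i$. By Jensen's inequality, the expected surviving fraction of the library is at least $(1-\hat\gamma)^i$. That fraction is at most $u_i/S+Lk/N$. Summing over $i$ and using \eqref{eq:few},
\begin{equation}\label{eq:early}
\E\sum_{i\le k_0}\frac{u_i}{S}\ge\frac{1-\epsilon-o(1)}{\hat\gamma}.
\end{equation}

\textbf{Late steps.} Given the past,
$$\E\frac1{1-\phi_j(\lambda_i)}\le1+\frac{\E\phi_j(\lambda_i)}{1-\epsilon}\le1+j\hat\gamma .$$
Consequently $\E[\,|\mathcal N|/|\mathcal N_j(k_j)|\,]\le e^{(1-2\epsilon)\ell}$. By Markov's inequality and \eqref{eq:few}, with probability at least $1-\ell e^{-\epsilon\ell}$ every $j\in\mathcal J$ satisfies
$$|\mathcal N_j(k_j)|\ge\tfrac\epsilon2Ne^{-(1-\epsilon)\ell}\ge Lk .$$
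On this event $u_i\ge j$ whenever $j\in[J]$ and $i\le k_{j^+}$. Therefore
\begin{equation}\label{eq:late}
\sum_{i>k_0}u_i\ge\sum_{j=1}^J(k_{j^+}-k_0)\ge\frac{(1-3\epsilon)\ell H_J}{\hat\gamma}-J(k_0+1).
\end{equation}

By \eqref{eq:psi}, $J(k_0+1)/S=o(\Psi/\hat\gamma)$, and replacing $H_J$ by $H_S$ also costs only $o(\Psi/\hat\gamma)$. Combining \eqref{eq:early} and \eqref{eq:late}, some ordering has
$$\sum_iu_i/S\ge(1-3\epsilon-o(1))\Psi/\hat\gamma .$$
Since $L/\hat\gamma=(1-O(\epsilon))K/t$, Lemma~\ref{le:acyc} completes the proof.

\subsection{Proof of the Converse of Theorem~\ref{th:order}}
Now one cache may meet every large core, so we average over the cores instead. The argument is of the dependent random choice type~\cite{drc}.

Let $\bar\gamma=(1+\gamma)/2$. There is a set $\cC$ of $m=\Omega(\Lambda)$ caches of size at most $\bar\gamma$, each with at least $L=\lfloor cK/(2\Lambda)\rfloor$ users. Lemma~\ref{le:acyc} with $k=1$ gives
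$$T(\mathbf V)\ge L(1-\bar\gamma-L/N)=\Omega(K/t).$$
By \eqref{eq:psi}, it remains to prove $T(\mathbf V)=\Omega(L\ell H_J/S)$, where $J=\min\{S,\lfloor\ell\rfloor\}$.

Define $a$ by $e^{-a}=(1-\bar\gamma)/2$. Let $I$ be the largest integer with
$$2^{I-1}\le\min\Big\{1+\frac{(1-\bar\gamma)S}{2},\ \frac{\ln\Lambda}{8a}\Big\}.$$
Since $\ell\le(\ln\Lambda)^{O(1)}$, we have $I=\Omega(H_J)$. For $0\le i<I$, put $k_i=\lfloor\ell/(8a2^i)\rfloor\ge1$, and put $k_I=0$.

Independently for each $i<I$, let $\tau_i$ be a uniformly random set of $2^i$ subpackets of a uniformly random file. If a cache lacks $s$ subpackets of a file, it misses a random $j$-subset of that file with probability
$$\binom sj\Big/\binom Sj\ge\big((s-j+1)_+/S\big)^j .$$
By Jensen's inequality, each cache in $\cC$ misses all of $\tau_i$ with probability at least $e^{-a2^i}$. Let $d_i$ be the fraction of $\cC$ that misses all of $\tau_0,\dots,\tau_i$, with $d_{-1}=1$. Then
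\begin{equation}\label{eq:deg}
\E[d_i\mid\tau_0,\dots,\tau_{i-1}]\ge e^{-a2^i}d_{i-1}.
\end{equation}

Draw a uniformly random list of $k_0$ distinct caches from $\cC$. Given the list, let $P_i$ be the probability that all of $\tau_i$ survives step $k_i$. All these survival events occur together exactly when, for each $i$, the caches in positions $k_{i+1}+1,\dots,k_i$ miss $\tau_0,\dots,\tau_i$. Conditioning on the $\tau_i$ instead of on the list, and writing $\eta=k_0/m$, we get
$$\E\prod_iP_i\ge\E\prod_i(d_i-\eta)_+^{k_i-k_{i+1}} .$$
Define $\eta_{I-1}=\eta$ and $\eta_{i-1}=e^{a2^i}\eta_i$, so that $\eta_i\ge\eta$ for all $i$. By \eqref{eq:deg} and Jensen's inequality,
$$\E\big[(d_i-\eta_i)_+^{k_i}\mid\tau_0,\dots,\tau_{i-1}\big]\ge e^{-a2^ik_i}(d_{i-1}-\eta_{i-1})_+^{k_i}.$$
Apply this for $i=I-1,\dots,0$, each time merging the last factor with the factor for $d_{i-1}$. The result is
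$$\E\prod_iP_i\ge(1-\eta_{-1})^{k_0}e^{-I\ell/8}\ge\tfrac12e^{-I\ell/8},$$
because $\eta_{-1}\le\eta\Lambda^{1/4}$ and $k_0\eta\Lambda^{1/4}\to0$.

Some list therefore has $\sum_i\ln(1/P_i)\le I\ell/4$, and so $P_i\ge e^{-\ell/2}$ for at least half of the indices. For each such $i$, at least $Ne^{-\ell/2}\ge Lk_0$ files have $2^i$ or more subpackets surviving step $k_i$.

Use these files at the steps $k_{i+1}+1,\dots,k_i$, of which there are at least $\ell/(32a2^i)$. Lemma~\ref{le:acyc} gives $T(\mathbf V)\ge LI\ell/(64aS)$, as required.

\subsection{Proof of the Converse of Theorem~\ref{th:one}}
We first show that, for any $\theta=\Theta(\Lambda)$,
\begin{equation}\label{eq:claim}
\begin{gathered}
\text{if $\Omega(\Lambda)$ caches have }\gamma_\lambda\le1-e^{-\theta p_\lambda},\\
\text{then }\E[T(\mathbf V)]\ge(1-o(1))K\ell/\theta .
\end{gathered}
\end{equation}
Among those caches, some $m=\Omega(\Lambda)$ have intensities in a common interval $[p,(1+\epsilon)p]$. Each has at least $L=\lfloor(1-\epsilon)Kp\rfloor$ users and misses at least a fraction $e^{-g}$ of the files, where $g=(1+\epsilon)\theta p=\Theta(1)$.

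Put $k=\lfloor(1-\epsilon)\ell/g\rfloor$, and let $d$ be the fraction of these caches that miss a uniformly random file. On average, $k$ random distinct caches among them jointly miss a fraction of the files that is at least
$$\E(d-k/m)_+^k\ge(e^{-g}-k/m)^k\ge\tfrac12e^{-(1-\epsilon)\ell}.$$
The last step uses $k^2/m\to0$. Some list thus misses at least $Lk$ files, and Lemma~\ref{le:acyc} gives $T(\mathbf V)\ge Lk=(1-O(\epsilon))K\ell/\theta$. This proves \eqref{eq:claim}.

For $\theta=(1+\epsilon)\theta^*$, we have $\sum_\lambda(1-e^{-\theta p_\lambda})\ge t+\Omega(\Lambda)$. Every feasible allocation then satisfies the hypothesis of \eqref{eq:claim}, and the lower bound follows.

Finally, consider an asymptotically optimal scheme and put $\gamma^*_\lambda=1-e^{-\theta^*p_\lambda}$. By \eqref{eq:claim} with $\theta=(1-\epsilon)\theta^*$, only $o(\Lambda)$ caches have $\gamma_\lambda\le1-e^{-\theta p_\lambda}$. Since $\epsilon$ is arbitrary, $\sum_\lambda(\gamma^*_\lambda-\gamma_\lambda)_+=o(\Lambda)$. Together with $\sum_\lambda\gamma_\lambda\le\sum_\lambda\gamma_\lambda^*$, this gives $\sum_\lambda|\gamma_\lambda-\gamma^*_\lambda|=o(\Lambda)$.

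\section{Numerical Evaluation}
The following values illustrate the leading terms of the theorems. They are not finite-size guarantees. For $\ell=10$, the factor $\Psi$ by which \eqref{eq:main} exceeds $K/t$ is:
\begin{center}
\begin{tabular}{c|ccccccc}
$S$&1&2&4&16&64&256&1024\\\hline
$\Psi$&11&8.5&6.21&3.11&1.74&1.24&1.07
\end{tabular}
\end{center}

To see the effect of storage allocation, take $S=1$ and $t=\Lambda/2$. Let half of the caches have intensity $1.6/\Lambda$, and the other half $0.4/\Lambda$. Theorem~\ref{th:one} gives cache sizes of about $0.72$ and $0.28$, and a delay of about $1.24\,K\ell/\Lambda$. By \eqref{eq:claim}, sizes proportional to the intensities cost at least $1.79\,K\ell/\Lambda$ asymptotically, and equal sizes at least $2.30\,K\ell/\Lambda$.

\section{Conclusion}
For many-user shared-cache networks with uncoded placement, the price of limited subpacketization is the factor $1+\ell H_S/S$. Under the stated growth conditions, this factor is asymptotically exact for small caches, and exact in order for balanced networks. The exponential requirement of coded caching can thus be met by the number of users instead of the number of subpackets, even for worst-case demands, and only about $\ell\ln\ell$ subpackets remain necessary.

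Three questions are left open: the tradeoff when (C2) fails, the leading constant in balanced networks with $S>1$, and the benefit of coded placement.

\end{document}
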